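\documentclass{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\usepackage[a4paper, total={16cm, 22cm}]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Q}{\mathbb{Q}}
\DeclareMathOperator{\LS}{LS}
\DeclareMathOperator{\Rig}{Rig}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\trdeg}{trdeg}

\title{A short proof that the set of low-rank plus sparse\\ matrices is not closed}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Robust Principal Component Analysis (PCA) seeks the best approximation of a matrix by the sum of a matrix of rank at most $r$ and a matrix with at most $s$ nonzero entries. Tanner, Thompson and Vary (2019) proved that for two ranges of the size $n$ these sums do not form a closed set, so that a best approximation need not exist. We give a short, elementary proof of their theorem. Both ranges follow from one matrix of zeros and ones, a $2\times2$ determinant and a union bound. By a separate argument, which counts parameters, we also prove their conjecture: for $r,s\geq1$ the set fails to be closed exactly when $n\geq r+(s+1)^{1/2}$.
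\end{abstract}

\section{Introduction}

PCA approximates a data matrix by a matrix of rank at most $r$. A best approximation always exists, because such matrices form a closed set. Robust PCA also lets a few entries deviate arbitrarily from the low-rank model, and this can destroy closedness. The purpose of this manuscript is to prove that fact as simply as possible, see Theorem~\ref{thm:main}, and then to determine exactly when it occurs, see Theorem~\ref{thm:sharp}.

\subsection{Prior work}

Let $\|S\|_0$ be the number of nonzero entries of $S$, and write
\begin{equation*}
\LS_n(r,s)=\{L+S\in\R^{n\times n}:\ \rank(L)\leq r,\ \|S\|_0\leq s\}.
\end{equation*}
In its non-convex form, Robust PCA of a matrix $M$ is the problem
\begin{equation}\label{eq:rpca}
\min_X \|X-M\|_F \quad\text{s.t.}\quad X\in\LS_n(r,s).
\end{equation}
Recovery guarantees for its convex relaxation \cite{CLMW,CSPW} assume that the low-rank part is incoherent with the canonical basis. A strong enough incoherence constraint also makes the feasible set closed \cite{TV}.

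Without such a constraint, minimizers can fail to exist. Gillis and Glineur \cite[Example 2]{GG} give a $2\times2$ matrix with one missing entry that has no best rank-one approximation. Kumar, Lokam, Patankar and Sarma \cite{KLPS} give rank-one examples in which the positions of the altered entries are not prescribed, and so show that $\LS_3(1,1)$ and $\LS_3(1,3)$ are not closed.

The closest work is that of Tanner, Thompson and Vary \cite{TTV}, to whom Theorem~\ref{thm:main} is due. Their proof, the only earlier one known to us, runs through five lemmas and three families of matrices. The first family treats $r\leq s$ by an analysis of overlapping minors. The second treats $r>s$ by appending a diagonal block to the first. The third reaches quadratic sparsity by tiling copies of the first.

\subsection{Main contribution}

Our main contribution is a simpler proof of the following statement.

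\begin{theorem}[{$\LS_n(r,s)$ is not closed, \cite[Theorem 1.1]{TTV}}]\label{thm:main}
Let $r,s\geq1$. Suppose that $n\geq(r+1)(s+2)$, or that $n\geq(r+2)^{3/2}s^{1/2}$ and $s=p^2r$ for an integer $p\geq1$. Then $\LS_n(r,s)$ is not closed.
\end{theorem}
\begin{proof}
The two cases are Theorems~\ref{thm:linear} and~\ref{thm:quadratic}.
\end{proof}

We retain the limiting $2\times2$ pattern of \cite{GG,KLPS}. From \cite{TTV} we take the ideas of raising the rank with a diagonal block and raising the sparsity by repetition. The simplification comes from repeating the rows and columns of a single $(r+1)\times(r+1)$ matrix an \emph{unequal} number of times. The entry that has to diverge gets at most $s$ copies, and every other entry gets more than $s$. One union bound then covers all three cases of \cite{TTV}.

The second result confirms \cite[Conjecture 2.1]{TTV}, of which we know no earlier proof. It plays no part in our proof of Theorem~\ref{thm:main}.

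\begin{theorem}[The exact range]\label{thm:sharp}
Let $r,s\geq1$. Then $\LS_n(r,s)$ is not closed if and only if $n\geq r+(s+1)^{1/2}$.
\end{theorem}
\begin{proof}
Sufficiency is Theorem~\ref{thm:maximal}. If the inequality fails, then $r\geq n$ or $s\geq(n-r)^2$. In both cases $\LS_n(r,s)=\R^{n\times n}$, see \eqref{eq:valiant}.
\end{proof}

\subsubsection{Simple example of $\LS_5(1,4)$ not being closed}

The whole argument for Theorem~\ref{thm:main} is visible in the matrices
\begin{equation*}
M(\epsilon)=\left(\begin{array}{cc|ccc}
0&0&1&1&1\\
0&0&1&1&1\\ \hline
1&1&\epsilon&\epsilon&\epsilon\\
1&1&\epsilon&\epsilon&\epsilon\\
1&1&\epsilon&\epsilon&\epsilon
\end{array}\right).
\end{equation*}
For $\epsilon\neq0$, changing the four zeros to $1/\epsilon$ gives a matrix of rank one, so $M(\epsilon)\in\LS_5(1,4)$. The limit $M(0)$ has $36$ submatrices of size $2\times2$ with one entry in each block. An entry outside the top left block belongs to at most $6$ of them. After any four changes, at least $12$ of them therefore still have the form $\left(\begin{smallmatrix}x&1\\1&0\end{smallmatrix}\right)$, which is nonsingular for every $x$. Hence $M(0)\notin\LS_5(1,4)$.

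\subsection{Connection with matrix rigidity}

Valiant's \emph{rigidity} $\Rig(M,r)$ is the least $s$ with $M\in\LS_n(r,s)$ \cite{Valiant}. The least $s$ with $M$ in the closure of this set is the real analogue of the \emph{border rigidity} studied in \cite{GHIL}. Non-closedness amounts to a gap between the two. For $r\leq n$ one always has \cite{Valiant}
\begin{equation}\label{eq:valiant}
\Rig(M,r)\leq(n-r)^2.
\end{equation}
Indeed, if $\rank(M)>r$, permute rows and columns so that $M=\left(\begin{smallmatrix}P&Q\\R&Z\end{smallmatrix}\right)$ with $P$ invertible of size $r\times r$, and replace $Z$ by $RP^{-1}Q$.

Our two arguments adapt two standard ways of bounding rigidity from below. Lemma~\ref{lem:outside} looks for a submatrix that the changes miss, as in \cite{SSS}. Section~\ref{sec:maximal} refines the parameter count which shows that generic matrices attain \eqref{eq:valiant} \cite{Valiant,KLPS}.

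\section{Main result}\label{sec:main}

Let $r,s\geq1$, and let $k,q$ be positive integers such that
\begin{equation}\label{eq:conditions}
k^2\leq s<kq \qquad\text{and}\qquad n\geq k+rq.
\end{equation}
In particular $q>k$. Start from the $(r+1)\times(r+1)$ matrix
\begin{equation}\label{eq:A}
A(x,y)=\begin{pmatrix}x&1&0\\1&y&0\\0&0&I_{r-1}\end{pmatrix},
\qquad \det A(x,y)=xy-1,
\end{equation}
whose rows and columns we number $0,\dots,r$. The identity block is absent when $r=1$.

Partition $\{1,\dots,n\}$ into sets $J_0,\dots,J_r$ with $|J_0|=k$ and $|J_a|\geq q$ for $a\geq1$. Let $B(x,y)$ be the $n\times n$ matrix whose entries in the block $J_a\times J_b$ all equal $A(x,y)_{ab}$. It arises from $A(x,y)$ by repeating rows and columns, so the two matrices have the same rank. We call $J_0\times J_0$ the \emph{corner}, and we set
\begin{equation}\label{eq:M}
M=B(0,0),\qquad M(\epsilon)=B(0,\epsilon).
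\end{equation}

\begin{lemma}\label{lem:inside}
$M(\epsilon)\in\LS_n(r,s)$ for every $\epsilon\neq0$.
\end{lemma}
\begin{proof}
By \eqref{eq:A} the matrix $A(1/\epsilon,\epsilon)$ is singular, so $B(1/\epsilon,\epsilon)$ has rank at most $r$. It differs from $M(\epsilon)$ only in the $k^2\leq s$ entries of the corner.
\end{proof}

\begin{lemma}\label{lem:outside}
$M\notin\LS_n(r,s)$.
\end{lemma}
\begin{proof}
Let $L$ differ from $M$ in at most $s$ positions. Select an $(r+1)\times(r+1)$ submatrix by choosing one row and one column from each $J_a$, all uniformly and independently. A given position in $J_a\times J_b$ is selected with probability $1/(|J_a||J_b|)$, which outside the corner is at most $1/(kq)$. Since $s/(kq)<1$, some selection contains no changed position outside the corner. The corresponding submatrix of $L$ is $A(x,0)$ for some $x$, and has determinant $-1$. Hence $\rank(L)>r$.
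\end{proof}

As $M(\epsilon)\to M$ for $\epsilon\to0$, the set $\LS_n(r,s)$ is not closed whenever \eqref{eq:conditions} holds. It remains to choose $k$ and $q$.

\begin{theorem}\label{thm:linear}
If $r,s\geq1$ and $n\geq r(s+1)+1$, then $\LS_n(r,s)$ is not closed. In particular this holds for $n\geq(r+1)(s+2)$.
\end{theorem}
\begin{proof}
Take $k=1$ and $q=s+1$ in \eqref{eq:conditions}.
\end{proof}

\subsection{Quadratic sparsity}

A larger corner lets $s$ grow quadratically with $n$.

\begin{theorem}\label{thm:quadratic}
If $s=p^2r$ with integers $p,r\geq1$, and $n\geq(r+2)^{3/2}s^{1/2}$, then $\LS_n(r,s)$ is not closed.
\end{theorem}
\begin{proof}
Take $k=p$ and $q=pr+1$ in \eqref{eq:conditions}. Then $k^2\leq s<s+p=kq$, and
\[
k+rq=pr^2+p+r\leq pr(r+2)\leq pr^{1/2}(r+2)^{3/2}\leq n. \qedhere
\]
\end{proof}

This completes the proof of Theorem~\ref{thm:main}.

\begin{remark}[Arbitrary sparsity]\label{rem:any}
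The special form of $s$ is not needed. For any $s\geq1$, the choice $k=\lfloor s^{1/2}\rfloor$ and $q=k+3$ gives $k^2\leq s<(k+1)^2\leq kq$. So $\LS_n(r,s)$ is not closed for $n\geq(r+1)\lfloor s^{1/2}\rfloor+3r$.
\end{remark}

\subsection{Almost maximally rigid examples of non-closedness}\label{sec:maximal}

We now turn to Theorem~\ref{thm:sharp}, for which we use generic entries in place of zeros and ones. The idea is to restrict attention to matrices with two vanishing $r\times r$ minors. This restriction costs two parameters in $\LS_n(r,s)$, but only one in its closure.

For a real vector or matrix $X$, let $\trdeg(X)$ be the transcendence degree over $\Q$ of the field $\Q(X)$ generated by its entries. Equivalently, it is the largest number of algebraically independent entries of $X$. Recall that $\R$ has infinite transcendence degree over every such field. The first lemma is standard.

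\begin{lemma}\label{lem:coprime}
If $z\in\R^d$ is a common zero of coprime polynomials $f,g\in\Q[Z_1,\dots,Z_d]$, where $d\geq2$, then $\trdeg(z)\leq d-2$.
\end{lemma}
\begin{proof}
By Gauss's lemma, $f$ and $g$ remain coprime in $\Q(Z_1,\dots,Z_{d-1})[Z_d]$. Clearing denominators in B\'ezout's identity gives polynomials $u,v$ for which $uf+vg$ is a nonzero element of $\Q[Z_1,\dots,Z_{d-1}]$. It vanishes at $z$, so $z_1,\dots,z_{d-1}$ are algebraically dependent. The same applies to any other $d-1$ coordinates.
\end{proof}

\begin{lemma}\label{lem:count}
Let $r\geq1$ and $s\leq n^2$. If $N\in\LS_n(r,s)$ has singular principal submatrices on two different index sets $\alpha,\beta$ of size $r$, then
\begin{equation*}
\trdeg(N)\leq2nr-r^2+s-2.
\end{equation*}
\end{lemma}
\begin{proof}
Write $N=UV^T+S$, where $U,V\in\R^{n\times r}$, $\rank(U)=r$, and $S$ vanishes outside a set $\Gamma$ of $s$ positions. Fix an invertible $r\times r$ submatrix of $U$. Replacing $(U,V)$ by $(UG,VG^{-T})$ turns it into any invertible matrix we wish, so we may assume that its $r^2$ entries are algebraically independent over $\Q(N)$. Let $z\in\R^{2nr+s}$ list the entries of $U$ and $V$ and the entries of $S$ in $\Gamma$. Since $\Q(z)$ contains $\Q(N)$ and these $r^2$ entries,
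\begin{equation}\label{eq:lower}
\trdeg(z)\geq\trdeg(N)+r^2.
\end{equation}

Now regard the $2nr+s$ entries as indeterminates, and let $f_\alpha,f_\beta$ be the principal minors of $UV^T+S$ on $\alpha$ and $\beta$. Both polynomials vanish at $z$. Their homogeneous parts of highest degree are
\begin{equation}\label{eq:leading}
\det(U_\alpha)\det(V_\alpha) \qquad\text{and}\qquad \det(U_\beta)\det(V_\beta),
\end{equation}
where subscripts select rows. The determinant of a matrix of distinct indeterminates is irreducible, and no two of these four determinants have the same set of variables. So the two products in \eqref{eq:leading} are coprime. Then $f_\alpha$ and $f_\beta$ are coprime too, because the highest-degree part of a common factor divides both products. Lemma~\ref{lem:coprime} gives $\trdeg(z)\leq2nr+s-2$, and \eqref{eq:lower} finishes the proof.
\end{proof}

The construction below extends the example for $\LS_3(1,3)$ in \cite{KLPS}.

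\begin{theorem}\label{thm:maximal}
If $r,s\geq1$ and $n\geq r+(s+1)^{1/2}$, then $\LS_n(r,s)$ is not closed.
\end{theorem}
\begin{proof}
Put $m=n-r$, so that $m\geq2$ and $s-1\leq m^2-2$. Consider the $n\times n$ matrices
\begin{equation}\label{eq:N}
N(\epsilon)=\begin{pmatrix}P&Q\\R&RP^{-1}Q+W(\epsilon)\end{pmatrix},
\qquad
W(\epsilon)=\begin{pmatrix}a&b^T\\c&H+\epsilon cb^T\end{pmatrix}.
\end{equation}
Here $P$ has size $(r-1)\times(r-1)$, $a\in\R$, and $b,c\in\R^m$. The matrix $H\in\R^{m\times m}$ has exactly $s-1$ nonzero entries and $H_{11}=H_{22}=0$. Choose the entries of $P,Q,R,a,b,c$ and the nonzero entries of $H$ to be algebraically independent over $\Q$, so that in particular $P$ is invertible. For $r=1$ we read \eqref{eq:N} as $N(\epsilon)=W(\epsilon)$, with $\det P=1$.

For $\epsilon\neq0$ we have
\begin{equation*}
W(\epsilon)=\begin{pmatrix}1/\epsilon&b^T\\c&\epsilon cb^T\end{pmatrix}
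+\begin{pmatrix}a-1/\epsilon&0\\0&H\end{pmatrix}\in\LS_{m+1}(1,s).
\end{equation*}
Removing the term $W(\epsilon)$ from $N(\epsilon)$ leaves a matrix of rank $r-1$. Hence $N(\epsilon)\in\LS_n(r,s)$, and $N=N(0)$ lies in the closure of this set.

By the Schur complement formula, the principal minors of $N$ on $\{1,\dots,r-1\}\cup\{r+i\}$ equal $H_{ii}\det P=0$ for $i=1,2$. On the other hand, we chose $n^2-m^2+s-1$ algebraically independent numbers, and \eqref{eq:N} shows that they all lie in $\Q(N)$. Thus
\begin{equation*}
\trdeg(N)\geq n^2-m^2+s-1=2nr-r^2+s-1,
\end{equation*}
and $N\notin\LS_n(r,s)$ by Lemma~\ref{lem:count}.
\end{proof}

\section{Divergent Robust PCA and matrix completion}

For the matrix $M$ in \eqref{eq:M}, the infimum in \eqref{eq:rpca} is zero and is not attained. Moreover, suppose that $L^t+S^t\to M$ with $\rank(L^t)\leq r$ and $\|S^t\|_0\leq s$. Then both $\|L^t\|_F$ and $\|S^t\|_F$ tend to infinity. Otherwise a subsequence of $(L^t,S^t)$ would converge, and since the rank and sparsity constraints are each closed, its limit would place $M$ in $\LS_n(r,s)$. The same holds for the matrix $N$ of Theorem~\ref{thm:maximal}. Divergence of this kind is observed numerically in \cite[Section 3]{TTV}.

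The matrix $M$ also gives ill-posed completion problems. Hide any $s$ entries that include the corner. The matrices $B(1/\epsilon,\epsilon)$ have rank at most $r$ and fit the observed entries with error tending to zero. By Lemma~\ref{lem:outside}, no matrix of rank at most $r$ fits them exactly.

\section{Conclusion}

The non-closedness theorem of \cite{TTV} rests on the fact that $xy=1$ has solutions with $y$ arbitrarily small but none with $y=0$. Repeating rows and columns protects this obstruction against $s$ changes of entries, and gives examples with entries zero and one for all $n\geq(r+1)\lfloor s^{1/2}\rfloor+3r$. Counting parameters extends non-closedness to the optimal range $n\geq r+(s+1)^{1/2}$, at the price of generic entries. We do not know whether examples with small integer entries exist throughout that range.

\end{document}
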